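# Sharp actuator regularity for second-order conditions in state-constrained control of quasilinear parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of a quasilinear parabolic PDE in dimension $d\in\{2,3\}$ with pointwise state-constraints, a Tikhonov term, and box-constrained, purely time-dependent controls. For actuators in $L^{3d/4}$, coercivity of the Hessian of the Lagrangian on an extended critical cone implies $L^2$-local optimality of a KKT-point. Examples show that this exponent is optimal. For actuators in weak $L^{3d/4}$ only $L^\infty$-local optimality follows. For actuators in $L^q$, $q<3d/4$, even coercivity on the whole control space does not imply $L^\infty$-local optimality. Positivity on the critical cone, known to be sufficient for $q>d$ in a smooth setting, is shown to be insufficient for every $q<d$, and for bounded Neumann actuators on a cube.

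## 1. Introduction

This paper is about the limits of second-order sufficient optimality conditions (SSCs) for the equation
$$\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=\sum_{i=1}^m u_i(t)b_i$$
with pointwise bounds on control and state. We ask how irregular the fixed actuators $b_i$ may be before the known conditions cease to imply local optimality.

For semilinear parabolic problems with state-constraints, SSCs were obtained for $d=1$ in [**4**, **17**] and for time-dependent controls in [**7**]. Distributed controls in dimensions two and three are treated in [**12**] and, with optimality in the sense of $L^2$, in [**5**]. These two papers require coercivity of the Hessian on an extended critical cone, as does the recent work [**3**] on a reaction-diffusion system. For the quasilinear equation, Hoppe and Neitzel [**11**, Theorem 5.12], building on [**1**, **6**], proved that positivity on the critical cone implies quadratic growth in an $L^2$-neighbourhood. They assume a smooth setting and $b_i\in L^q$ with $q>d$, which rules out boundary actuators. Their first-order theory covers far rougher actuators, and [**11**, Section 4.2] explains why neither their method nor that of [**12**] applies there. This leaves open whether the conclusions themselves fail.

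Counterexamples are known in abstract infinite-dimensional optimization. Positivity on the critical cone is insufficient in general [**9**, **14**], and [**11**, Example 3.5] exhibits a two-norm gap for a constraint containing a superposition operator of the control. We know of no such examples for the present problem class, in which the control enters the equation linearly and the cost has a Tikhonov term.

Our main result identifies the exponent $3d/4$ as the threshold for coercivity conditions. For $b_i\in L^{3d/4}$, coercivity on an extended cone gives $L^2$-local quadratic growth, for the rough domains and coefficients of [**11**, Section 2]. For actuators in weak $L^{3d/4}$ it gives $L^\infty$-local growth (Theorem 3.4). Both statements are sharp (Corollary 4.8): in weak $L^{3d/4}$ a two-norm gap does occur, and below $3d/4$ even $L^\infty$-local optimality can fail. The examples are posed on a ball, with smooth $\xi$, $\mu=\mathrm{Id}$ and the state bound $2-t$, and their Hessian is bounded and coercive on the whole control space. With more singular actuators and a Hölder continuous bound, a non-optimal point can even share its Taylor expansion, to any prescribed order, with the solution of a strictly convex problem (Corollary 4.9).

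We also show that the assumption $q>d$ in [**11**, Theorem 5.12] cannot be replaced by any $q<d$, and that this theorem does not extend to bounded Neumann actuators on a cube (Theorem 5.4). We do not decide the endpoint $q=d$.

Section 2 fixes the setting and Section 3 proves the SSCs. Sections 4 and 5 contain the two constructions, and Section 6 lists the cases that they do not cover.

**Notation.** We write $I=(0,T)$ and $Q=I\times\Omega$, and omit $\Omega$ from the notation of function spaces. Lorentz spaces are denoted by $L^{r,1}$ and $L^{r,\infty}$. For functions of time, $\|\cdot\|_r$ and $\|\cdot\|_{r,1}$ are the norms of $L^r(I)$ and $L^{r,1}(I)$. The letters $C$ and $\kappa$ denote generic positive constants.

## 2. Model problem and optimality conditions

### 2.1. Model problem and assumptions

Let $S(u)$ be the solution of
$$\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu:=\sum_{i=1}^mu_ib_i,\qquad y(0)=y_0. \tag{SE}$$
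We study
$$\min\ j(u):=\tfrac12\|S(u)-y_d\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_2^2\quad\text{s.t.}\quad u\in U_{\rm ad},\ S(u)\in Y_{\rm ad}, \tag{OCP}$$
where $\gamma>0$, $U_{\rm ad}=\{u:u_a\le u\le u_b\}$ and $Y_{\rm ad}=\{y\in C(\overline Q):y_a\le y\le y_b\}$. The following hypotheses are those of [**11**, Assumptions 2.1 and 2.5.1] for time-dependent controls.

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with Neumann boundary part $\Gamma_N$, and $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts. The subscript $D$ indicates zero values on $\Gamma_D=\partial\Omega\setminus\Gamma_N$.
2. $\xi$ lies between two positive constants and has a locally Lipschitz second derivative. The matrix function $\mu$ is measurable, bounded and uniformly coercive.
3. With $A:=-\nabla\cdot\mu\nabla$, the map $A+1:W^{1,p}_D\to W_D^{-1,p}$ is an isomorphism for a fixed $p\in(d,4)$.
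4. We fix $s>s_0:=2p/(p-d)$, and assume $y_0\in(W_D^{-1,p},W^{1,p}_D)_{1-1/s,s}$, $y_d\in L^\infty(I,L^2)$, and $u_a\le u_b$ in $L^\infty(I,\mathbb R^m)$.
5. The bounds $y_a<y_b$ are continuous or identically infinite. They are satisfied strictly by $y_0$ at $t=0$ and by $0$ on $\overline I\times\Gamma_D$.

### 2.2. Control-to-state map

Let $\Xi(y)=\int_0^y\xi$, so that (SE) reads $\partial_ty+A\Xi(y)=Bu$. Fix $\bar u\in U_{\rm ad}$, and put $\bar y=S(\bar u)$, $a=\xi(\bar y)$ and $\mathbb W_r=W^{1,r}(I,W_D^{-1,p})\cap L^r(I,W^{1,p}_D)$. We use the following results of [**1**, **15**], as stated in [**11**, Sections 2.2 and 2.4].

**Proposition 2.2.** *Under Assumption 2.1, the map $S:L^s(I,\mathbb R^m)\to\mathbb W_s\hookrightarrow C(\overline Q)$ is of class $C^2$. For $r\in(1,s]$, the solution operator $\mathcal G:f\mapsto w$ of $\partial_tw+A(aw)=f$, $w(0)=0$, is bounded from $L^r(I,W_D^{-1,p})$ to $\mathbb W_r$.*

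Set $\mathcal TF:=-\mathcal G(AF)$ and $N(\delta):=\Xi(\bar y+\delta)-\Xi(\bar y)-a\delta$. Then
$$z_v:=S'(\bar u)v=\mathcal G(Bv),\qquad S''(\bar u)v^2=\mathcal T\big(\xi'(\bar y)z_v^2\big), \tag{2.1}$$
and the increment $\delta=S(\bar u+v)-\bar y$ satisfies
$$\delta=z_v+\mathcal TN(\delta). \tag{2.2}$$

### 2.3. Optimality conditions

For $\bar\lambda\in\mathcal M(\overline Q)$ let $\mathcal L(u)=j(u)+\langle\bar\lambda,S(u)\rangle$. We call $(\bar u,\bar\lambda)$ a *KKT-point* if $\bar u$ is feasible and
$$\mathcal L'(\bar u)(u-\bar u)\ge0\quad\forall u\in U_{\rm ad},\qquad\langle\bar\lambda,y-\bar y\rangle\le0\quad\forall y\in Y_{\rm ad}.$$
The *linearized Slater condition* requires $\bar y+z_{u-\bar u}\in\operatorname{int}Y_{\rm ad}$ for some $u\in U_{\rm ad}$. The Hessian is
$$\mathcal L''(\bar u)v^2=\gamma\|v\|_2^2+\|z_v\|^2_{L^2(Q)}+\langle\bar y-y_d+\bar\lambda,S''(\bar u)v^2\rangle. \tag{2.3}$$
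Every element $v$ of the critical cone of [**11**, Theorem 5.12] satisfies $\mathcal L'(\bar u)v=0$ and
$$v_i\ge0\text{ on }\{\bar u_i=u_{a,i}\},\qquad v_i\le0\text{ on }\{\bar u_i=u_{b,i}\}. \tag{2.4}$$
For $\vartheta>0$, the extended cone $C^\vartheta$ consists of all $v\in L^\infty(I,\mathbb R^m)$ that satisfy (2.4) and
$$z_v\le\vartheta\|v\|_{3,1}\text{ on }\{\bar y=y_b\},\qquad z_v\ge-\vartheta\|v\|_{3,1}\text{ on }\{\bar y=y_a\}, \tag{2.5}$$
$$\mathcal L'(\bar u)v\le\vartheta\|v\|_{3,1},\qquad\langle\bar\lambda,z_v\rangle\ge-\vartheta\|v\|_{3,1}. \tag{2.6}$$
Up to the choice of the norm, this is the cone of [**5**].

## 3. SSCs for actuators in $L^{3d/4}$

In this section Assumption 2.1 holds and $q=3d/4$. We estimate the third-order remainder of $\mathcal L$ directly, so we need not extend $S'$ or $S''$ to $L^2$.

### 3.1. Estimates for the linearized equation

Since $p>d$, the space $\mathcal X:=C(\overline Q)\cap L^{s_0,1}(I,W^{1,p})$ is a Banach algebra. The functions with values in $W_D^{1,p}$ form a closed ideal $\mathcal X_D$, and $\mathbb W_s\hookrightarrow\mathcal X_D$. Composition with a locally Lipschitz function preserves bounded sets of $\mathcal X$. Note that $s_0>4$.

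By Proposition 2.2 with $\xi\equiv1$, the operator $A$ has maximal regularity on $W_D^{-1,p}$. Hence $-A$ generates an analytic semigroup there [**8**], and its domain is $W_D^{1,p}$. We combine this with $[W_D^{-1,p},W_D^{1,p}]_{1/2}=L^p$, see [**10**], and the Gagliardo–Nirenberg inequality $\|w\|_{L^\infty}\le C\|w\|_{L^p}^{1-d/p}\|w\|_{W^{1,p}}^{d/p}$. For $t\le T$ we obtain
$$\begin{aligned}
\|e^{-tA}f\|_{W^{1,p}}&\le Ct^{-1}\|f\|_{W_D^{-1,p}},&\|e^{-tA}f\|_{L^\infty}&\le Ct^{-\frac12-\frac d{2p}}\|f\|_{W_D^{-1,p}},\\
\|e^{-tA}f\|_{W^{1,p}}&\le Ct^{-\frac12}\|f\|_{L^p},&\|e^{-tA}f\|_{L^\infty}&\le Ct^{-\frac d{2p}}\|f\|_{L^p}.
\end{aligned} \tag{3.1}$$

**Lemma 3.1.** *$\mathcal T$ is bounded on $\mathcal X_D$.*

*Proof.* It suffices to show that $\mathcal G$ is bounded from $L^{s_0,1}(I,W_D^{-1,p})$ to $\mathcal X_D$. Let $w=\mathcal Gf$. Proposition 2.2 and real interpolation bound $w$ in $L^{s_0,1}(I,W_D^{1,p})$ and $\partial_tw+Aw$ in $L^{s_0,1}(I,W_D^{-1,p})$. The kernel $t^{-1/2-d/(2p)}=t^{-1+1/s_0}$ belongs to $L^{s_0',\infty}$, so Duhamel's formula and (3.1) bound $w$ in $L^\infty(Q)$. Continuity follows by approximating $f$ with functions in $L^s(I,W_D^{-1,p})$. $\square$

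**Lemma 3.2.** *For $v\in L^\infty(I)$,*
$$\|\mathcal G(vb)\|_{\mathcal X}\le C\|b\|_{L^{q,\infty}}\|v\|_{3,1},\qquad\|\mathcal G(vb)\|_{\mathcal X}\le C\|b\|_{L^p}\|v\|_2.$$

*Proof.* Let $w(t)=\int_0^te^{-(t-t')A}b\,v(t')\,dt'$. Then $\mathcal G(vb)=w+\mathcal T((a-1)w)$ with $a\in\mathcal X$, so it suffices to estimate $w$. The second bound follows from the second line of (3.1) and Young's inequality, because $d/(2p)<1/2$.

For the first bound, let $\|b\|_{L^{q,\infty}}=1$ and $1/p_*=1/p+1/d$. Then $1<p_*<q<p$ and $L^{p_*}\hookrightarrow W_D^{-1,p}$. Split $b=b'+b''$, where $b'$ is the part with $|b|>t^{-2/3}$. We have
$$\|b'\|_{L^{p_*}}\le Ct^{-\frac23+\frac12+\frac d{2p}},\qquad\|b''\|_{L^p}\le Ct^{-\frac23+\frac d{2p}}.$$
By (3.1), $\|e^{-tA}b\|_{L^\infty}\le Ct^{-2/3}$ and $\|e^{-tA}b\|_{W^{1,p}}\le Ct^{-2/3-1/s_0}$. Since $2/3+1/s_0<1$, convolution with these kernels maps $L^{3,1}$ to $L^\infty$ and to $L^{s_0,1}$, respectively, by O'Neil's inequality [**16**]. $\square$

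### 3.2. SSCs

**Proposition 3.3.** *Let $u\in U_{\rm ad}$, $v=u-\bar u$ and $\delta=S(u)-\bar y$. If $\|v\|_2$ is sufficiently small, then*
$$\|\delta-z_v\|_{\mathcal X}\le C\|z_v\|_{\mathcal X}^2,\qquad\big|\mathcal L(u)-\mathcal L(\bar u)-\mathcal L'(\bar u)v-\tfrac12\mathcal L''(\bar u)v^2\big|\le C\|z_v\|_{\mathcal X}^3.$$

*Proof.* As $U_{\rm ad}$ is bounded in $L^\infty$, $\|v\|_s$ is small, and hence so are $\|\delta\|_{\mathcal X}$ and $\|z_v\|_{\mathcal X}$. Taylor's formula gives
$$N(\delta)=\tfrac12\xi'(\bar y)\delta^2+\tfrac12\delta^3\int_0^1(1-\theta)^2\xi''(\bar y+\theta\delta)\,d\theta,$$
and the integral is bounded in $\mathcal X$. By (2.2) and Lemma 3.1, $\|\delta-z_v\|_{\mathcal X}\le C\|\delta\|_{\mathcal X}^2$. Thus $\|\delta\|_{\mathcal X}\le2\|z_v\|_{\mathcal X}$, which proves the first estimate. Inserting it into (2.2) yields $\|\delta-z_v-\frac12S''(\bar u)v^2\|_{\mathcal X}\le C\|z_v\|_{\mathcal X}^3$. The second estimate now follows from
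$$\mathcal L(u)-\mathcal L(\bar u)=\langle\bar y-y_d+\bar\lambda,\delta\rangle+\tfrac12\|\delta\|_{L^2(Q)}^2+\gamma\int_I\bar u\cdot v+\tfrac\gamma2\|v\|_2^2.\qquad\square$$

**Theorem 3.4.** *Let Assumption 2.1 hold. Let $(\bar u,\bar\lambda)$ be a KKT-point such that $\mathcal L''(\bar u)v^2\ge\kappa_0\|v\|_2^2$ on $C^\vartheta$ for some $\vartheta,\kappa_0>0$.*

1. *If all $b_i$ belong to $L^{3d/4,\infty}$, there are $\epsilon,\kappa>0$ such that $j(u)\ge j(\bar u)+\kappa\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_\infty\le\epsilon$.*
2. *If all $b_i$ belong to $L^{3d/4}$, the same holds for all feasible $u$ with $\|u-\bar u\|_2\le\epsilon$.*

*Proof.* Let $u$ be feasible, and let $v=u-\bar u$ tend to zero in the respective norm. Since $L^{3,1}=(L^2,L^\infty)_{1/3,1}$, we have $\|v\|_{3,1}^3\le C\|v\|_\infty\|v\|_2^2$. In case 1, Lemma 3.2 therefore gives
$$\|z_v\|_{\mathcal X}^3=o(\|v\|_2^2). \tag{3.2}$$
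In case 2, split each $b_i$ into a bounded function and a function of $L^q$-norm at most $\eta$. Then $\|z_v\|_{\mathcal X}^3\le(C\eta^3\|v\|_\infty+C_\eta\|v\|_2)\|v\|_2^2$ for every $\eta>0$, so (3.2) holds again.

In both cases $\|\delta-z_v\|_{C(\overline Q)}\le C\|v\|_{3,1}^2$. Hence feasibility implies (2.4) and, for small $v$, (2.5). Moreover,
$$j(u)-j(\bar u)=\mathcal L(u)-\mathcal L(\bar u)-\langle\bar\lambda,\delta\rangle,\qquad\mathcal L'(\bar u)v\ge0,\qquad-\langle\bar\lambda,\delta\rangle\ge0.$$
If (2.6) holds, then $v\in C^\vartheta$, and Proposition 3.3 with (3.2) gives $j(u)-j(\bar u)\ge(\kappa_0/2-o(1))\|v\|_2^2$. If (2.6) fails, we use $|\mathcal L(u)-\mathcal L(\bar u)-\mathcal L'(\bar u)v|\le C\|v\|_{3,1}^2$ and obtain, for small $v$,
$$j(u)-j(\bar u)\ge\vartheta\|v\|_{3,1}-C\|v\|_{3,1}^2\ge\|v\|_2^2.\qquad\square$$

## 4. Failure of coercivity conditions

We now show that Theorem 3.4 is sharp. The main actuator has vanishing means on all spheres around the contact point, so its linearized response vanishes at that point. A pulse of height $\varepsilon$ and duration of order $r^2$ creates a narrow negative spike of the state at distance of order $r$. Through the nonlinearity, the spike lowers the state at the contact point by an amount of order $r^2$, at a cost of order $\varepsilon^2r^2$. Another actuator uses the resulting slack to decrease $j$.

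### 4.1. The data

A function is called *balanced* if its mean over every sphere $|x|=\text{const}$ vanishes. Balanced functions are orthogonal to radial ones and, if continuous, vanish at $x=0$.

**Assumption 4.1.** Let $\ell\ge3$ be odd, $\beta=2/\ell$, and $c\in\{0,1\}$.

1. $\Omega$ is the unit ball of $\mathbb R^d$, $d\in\{2,3\}$, with $\Gamma_N=\emptyset$, $\mu=\mathrm{Id}$ and $T=1$. The function $\xi\ge1$ is smooth and bounded, and $\xi(y)=1+\ell(y-c)^{\ell-1}$ for $|y|\le2$.
2. $y_0=c(1-|x|^\beta)$, $y_a=-\infty$ and $y_b=y_0+|x|^\beta+1-t$.
3. $U_{\rm ad}=\{|u_1|\le1,\ 1\le u_2\le2,\ |u_3|\le1\}$, $\bar u=(0,1,0)$, and $\bar\lambda$ is the Dirac measure at $(t,x)=(1,0)$.
4. $b_1$ is balanced with $|b_1|\le C|x|^{\beta-2}\log(e/|x|)$, and $b_2=c\,\Delta(|x|^\beta+|x|^2)\ge0$. Further, $b_3\in C_c^\infty(\Omega\setminus\{0\})$ is a fixed nonnegative radial function with $\|b_3\|_{L^2}=1$.

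The main case is $\ell=3$, $c=1$, where $y_b=2-t$. We will choose $b_1$, $\gamma$ and a continuous $y_d$ below. Assumption 2.1 then holds for any $p$ with $d<p<\min\{4,d/(1-\beta)\}$, because $y_0\in W_0^{1,p}$ and $b_i\in L^{p_*}$. Since $-\Delta\Xi(y_0)=b_2$, we have
$$\bar y=y_0,\qquad a=1+c\ell|x|^{2-\beta},\qquad|\xi'(\bar y)|\le C|x|^{2-2\beta}.$$
The state-constraint is active only at $(1,0)$. As $a$ is radial, $\mathcal G$ commutes with rotations and preserves balanced functions.

### 4.2. The linearized equation

Put $\alpha=\beta/3$. Let $\mathcal H$ be the space of functions in $C^{\alpha/2,\alpha}(\overline Q)$ that vanish on the parabolic boundary. Further, let
$$\rho(t,x)=\max\{|x|,\sqrt{1-t}\},\qquad\mathcal Y=L^2(Q,\rho^{-d-2\beta}dx\,dt).$$

**Lemma 4.2.**

1. *$\mathcal T$ extends to $L^2(Q)$ with norm at most one, and (2.2) has only one solution in $L^2(Q)$.*
2. *$\mathcal T$ is bounded on $\mathcal H$. If $\tilde g(t):=\int_0^tg$ belongs to $\mathcal H$, then $\|\mathcal Gg\|_{\mathcal H}\le C\|\tilde g\|_{\mathcal H}$.*
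3. *Let $z=\mathcal Gf$ be balanced and $f=0$ on $\{\rho<R\}$, where $R\le1$. Then, for $R'\le R/2$,*
$$\|z\mathbf 1_{\{\rho<R'\}}\|_{\mathcal Y}\le C(R')^{2-\beta}R^{-2-d/2}\|z\|_{L^2(Q)},\qquad\|z\|_{\mathcal Y}\le CR^{-\beta-d/2}\|z\|_{L^2(Q)}.$$

*Proof.* 1. This is the $H^{-1}$-method, cf. [**2**]. Consider $\partial_tw-\Delta(aw+F)=0$ in the Gelfand triple $L^2\subset H^{-1}\subset(H^2\cap H_0^1)^*$. Testing with $(-\Delta)^{-1}w$ gives $\int_Qaw^2\le-\int_QFw$, and $a\ge1$. For the difference of two solutions of (2.2), the same test gives $\int_Q(\Xi(\bar y+\delta_1)-\Xi(\bar y+\delta_2))(\delta_1-\delta_2)\le0$. Hence $\delta_1=\delta_2$.

2. For $F\in\mathcal H$, solve $\partial_tW-a\Delta W=F$ with zero initial and boundary values. Schauder theory [**13**, Theorem IV.5.2] gives $\|W\|_{C^{1+\alpha/2,2+\alpha}}\le C\|F\|_{\mathcal H}$. The function $w=\Delta W$ satisfies $aw+F=\partial_tW$. Thus $w\in\mathcal H$ and $w=\mathcal TF$. The second claim follows from $\mathcal Gg=\tilde g+\mathcal T(a\tilde g)$.

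3. On $\{\rho<R\}$, the function $w=az$ solves $\partial_tw=a\Delta w$ with Lipschitz $a$, and it vanishes at $x=0$. The interior gradient estimate gives $|z|\le C|x|R^{-2-d/2}\|z\|_{L^2(Q)}$ on $\{\rho\le R/2\}$. Integration yields the first bound. For the second, estimate the weight by $CR^{-d-2\beta}$ on $\{\rho\ge R/2\}$. $\square$

The Dirichlet Green function $G(\sigma,x,x')>0$ of $\partial_\sigma-a\Delta$ satisfies, by [**13**, Theorem IV.16.3],
$$G+\sigma|\Delta_xG|\le C\sigma^{-d/2}e^{-\kappa|x-x'|^2/\sigma}. \tag{4.1}$$
Let $P(\sigma,x)=G(\sigma,x,0)$, which is radial. Since $a\Delta$ is symmetric in $L^2(dx/a)$ and $a(0)=1$, we have $P(\sigma,x)=a(x)G(\sigma,0,x)$. Hence $P(\sigma)$ tends to the Dirac measure at $0$ as $\sigma\to0$. If $w=\mathcal Gf+\mathcal TF$ is continuous, testing its equation with $P(1-t)$ gives
$$w(1,0)=\int_0^1\Big(\langle f(t),P(1-t)\rangle+\int_\Omega\Delta P(1-t)\,F(t)\,dx\Big)dt, \tag{4.2}$$
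as an improper integral at $t=1$.

Put $K_i(t)=\langle b_i,P(1-t)\rangle$. Then $K_1=0$, $K_2\ge0$, $K_3\in C^1[0,1]$, $K_3(1)=0$, and $k_3:=\int_IK_3>0$. The function $w_3:=\mathcal Gb_3\in\mathcal H$ is nonnegative, and $w_3(t,0)=\int_{1-t}^1K_3\le k_3$. We define
$$\hat p=-K_3b_3,\qquad y_d=\bar y+\partial_t\hat p+a\Delta\hat p.$$
Thus $y_d$ is continuous, radial and independent of $b_1$. Testing with $\hat p$ gives
$$\int_Q(\bar y-y_d)w=\int_I\langle f,\hat p\rangle\,dt+\int_Q\Delta\hat p\,F. \tag{4.3}$$

### 4.3. First- and second-order conditions

**Lemma 4.3.** *There are $\gamma_0,C_1$, independent of $b_1$, such that for $\gamma\ge\gamma_0$ the pair $(\bar u,\bar\lambda)$ is a KKT-point, the linearized Slater condition holds, and*
$$\big|\mathcal L''(\bar u)v^2-\gamma\|v\|_2^2\big|\le C_1\big(\|v\|_2^2+\|\mathcal G(v_1b_1)\|_{\mathcal Y}^2\big)\qquad\forall v\in L^s(I,\mathbb R^3).$$

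*Proof.* By (4.2) and (4.3), $\mathcal L'(\bar u)v=\int_I(\gamma+K_2-\langle b_2,b_3\rangle K_3)v_2\,dt$. The bracket is positive for large $\gamma$, and $\bar u_2$ is at its lower bound. This proves the KKT conditions. The control $(0,1,-1)$ is a Slater point, because $w_3\ge0$ and $w_3(1,0)>0$.

By (2.1), (4.2) and (4.3), the last term of (2.3) equals $\int_Q(\Delta\hat p+\Delta P(1-t))\xi'(\bar y)z_v^2$. Since $|\Delta P(1-t)|\le C\rho^{-d-2}$, we get $|\mathcal L''(\bar u)v^2-\gamma\|v\|_2^2|\le C\|z_v\|_{\mathcal Y}^2$.

It remains to estimate $z=\mathcal G(v_2b_2+v_3b_3)$. From (4.1) and $|b_2|+|b_3|\le C|x|^{\beta-2}$ we obtain
$$\|z\|_{\mathcal Y}^2\le C\int_0^1(1-t)^{-\beta}\Big(\int_0^t(t-t')^{\beta/2-1}|v(t')|\,dt'\Big)^2dt\le C\|v\|_2^2.$$
The last step holds because the inner convolution maps $L^2$ to the Lorentz space $L^{2/(1-\beta),2}$, and $(1-t)^{-\beta/2}\in L^{2/\beta,\infty}$; see [**16**]. $\square$

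Let $\psi_k\in C_c^\infty(\{1<|X|<3\})$ be balanced with $\|\psi_k\|_{L^2}\le1$. We look for $b_1$ in the form
$$b_1=\sum_{k\ge1}b^{(k)},\qquad b^{(k)}=-\Delta\Psi_k,\qquad\Psi_k(x)=r_k^\beta\psi_k(x/r_k). \tag{4.4}$$
A statement holds *if $(r_k)$ decreases fast enough* when it holds whenever each $r_k$ lies below a positive threshold determined by $r_1,\dots,r_{k-1}$ and the remaining data. Finitely many such requirements can be met simultaneously. With $r_0=1/2$, we always require the bound on $b_1$ in Assumption 4.1 and
$$3r_k<r_{k-1},\qquad\|\Psi_k\|_{C^\alpha}\le2^{-k}r_{k-1}^2. \tag{4.5}$$
The latter is possible because $\alpha<\beta$.

**Lemma 4.4.** *There is $C_2$, independent of $(\psi_k)$ and $(r_k)$, such that $\|\mathcal G(vb_1)\|_{\mathcal Y}\le C_2\|v\|_2$ for all $v\in L^2(I)$, if $(r_k)$ decreases fast enough.*

*Proof.* Let $T_kv=\mathcal G(vb^{(k)})=-\mathcal T(v\Psi_k)$. Lemma 4.2.1 gives
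$$\|T_kv\|_{L^2(Q)}\le r_k^{\beta+d/2}\|v\|_2. \tag{4.6}$$
By Lemma 4.2.3 with $R=r_k$, the norms of $T_k:L^2(I)\to\mathcal Y$ are bounded by a constant $C_0$ independent of $\psi_k$ and $r_k$.

We show that the $T_k$ are almost orthogonal. Let $R_0=1$ and $2R_k<r_k<R_{k-1}$. Denote by $\Pi_k$ the multiplication by the indicator of $\{R_k\le\rho<R_{k-1}\}$ in $\mathcal Y$, and by $\pi_k$ the multiplication by the indicator of $\{R_k^2\le1-t<R_{k-1}^2\}$ in $L^2(I)$. By (4.6) and Lemma 4.2.3,
$$\|(1-\Pi_k)T_k\|\le(r_k/R_{k-1})^{\beta+d/2}+C(R_k/r_k)^{2-\beta}.$$
If $v$ is supported in $\{1-t\ge R_{k-1}^2\}$, Lemma 4.2.3 applies with $R=R_{k-1}$. If $v$ is supported in $\{1-t<R_k^2\}$, Duhamel's formula gives $\|T_kv\|_{L^2(Q)}\le CR_k^2\|b^{(k)}\|_{L^2}\|v\|_2$. Therefore
$$\|T_k(1-\pi_k)\|\le C(r_k/R_{k-1})^{\beta+d/2}+Cr_k^{-\beta-d/2}\|b^{(k)}\|_{L^2}R_k^2.$$
Choosing first $r_k$ and then $R_k$ small, we achieve $\|T_k-\Pi_kT_k\pi_k\|\le2^{-k}$. Both families of projections are mutually orthogonal, so $\|\sum_k\Pi_kT_k\pi_k\|\le C_0$. As $\sum_kT_kv=\mathcal G(vb_1)$ in $L^2(Q)$, the claim holds with $C_2=C_0+1$. $\square$

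We now fix $\gamma=\max\{\gamma_0,\,1+C_1(1+C_2^2)\}$.

### 4.4. Feasible controls with smaller cost

Let $\Phi$ be the heat kernel of $\mathbb R^d$. Direct differentiation shows
$$\Delta\Phi(\sigma,X)>0\qquad\text{for }|X|\ge1,\ 0<\sigma<1/6. \tag{4.7}$$
Fix $V\in C_c^\infty((-1/6,0))$ with $0\le V\le1$ and $V\not\equiv0$. For a balanced $\varphi\in C_c^\infty(\{1<|X|<3\})$, let $Z$ be the bounded solution of
$$\partial_\tau Z-\Delta Z=-V\Delta\varphi\quad\text{on }(-\infty,0]\times\mathbb R^d$$
that vanishes for $\tau\le-1/6$. It is smooth and balanced, and it has Gaussian decay together with its derivatives. Put
$$F=(Z-c|X|^\beta)^\ell+c|X|^2,\qquad E(\tau)=\int_{-1}^\tau\!\int_{\mathbb R^d}\Delta\Phi(\tau-\tau',X)F(\tau',X)\,dX\,d\tau'.$$
As $\ell$ is odd and $\beta\ell=2$, every term in the expansion of $F$ contains a factor $Z$. In particular $|F|\le C|X|$, and the integral converges absolutely.

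**Lemma 4.5.** *There is $\eta\in(0,1/3]$ such that for every $\varepsilon>0$ one can choose $\varphi$ with*
$$\|\varphi\|_{L^2}\le\varepsilon,\qquad Z\le\tfrac12|X|^\beta,\qquad E(\tau)\le-\tau-2\eta\quad\text{on }[-1,0].$$

*Proof.* Fix $X_0$ with $|X_0|=2$ and $0\le\chi\in C_c^\infty(B_1)$ with $\int\chi^\ell=1$. Put $\varphi_n^\circ=-n^{d/\ell}\chi(n(X-X_0))$. Then $\varphi_n^\circ\to0$ in $L^i$ for $1\le i<\ell$, while $-(\varphi_n^\circ)^\ell$ tends to the Dirac measure at $X_0$. The spherical means of $\varphi_n^\circ$ are $O(n^{d/\ell-d+1})=o(1)$, uniformly. Subtracting them gives a balanced function $\varphi_n$ with $\|\varphi_n\|_{L^2}\to0$.

The corresponding solution is $Z_n=V\varphi_n-\tilde Z_n$, where $(\partial_\tau-\Delta)\tilde Z_n=V'\varphi_n$. We have
$$|\tilde Z_n|\le C\|\varphi_n\|_{L^2}\min\{|X|,e^{-|X|}\}.$$
Indeed, $\|\Phi(\sigma)\|_{L^2}=C\sigma^{-d/4}$ is integrable, the kernel is smooth and rapidly decaying away from the support of $\varphi_n$, and $\tilde Z_n(\tau,0)=0$. Consequently,
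$$Z_n=V\varphi_n^\circ+D_n,\qquad|D_n|\le o(1)\min\{|X|,e^{-|X|}\}.$$
Since $\varphi_n^\circ\le0$, this gives $Z_n\le\frac12|X|^\beta$ for large $n$.

Expand $F_n-(V\varphi_n^\circ)^\ell$ in powers of $V\varphi_n^\circ$, $D_n$ and $|X|^\beta$. The terms that contain $\varphi_n^\circ$ contain it to a power less than $\ell$. They are supported near $X_0$, where $\Delta\Phi$ is bounded, and tend to zero in $L^1$ uniformly in $\tau$. The other terms are bounded by $o(1)|X|$, and $|X|\Delta\Phi$ is integrable on $(0,1)\times\mathbb R^d$. Hence, uniformly on $[-1,0]$,
$$E_n(\tau)\to E_*(\tau):=-\int_{-1}^\tau\Delta\Phi(\tau-\tau',X_0)V(\tau')^\ell\,d\tau'.$$
By (4.7), $E_*\le0$ and $E_*(0)<0$. Thus $3\eta:=\min_{[-1,0]}(-\tau-E_*(\tau))$ lies in $(0,1]$, and $\varphi=\varphi_n$ works for large $n$. $\square$

Let $0<\varepsilon_k\le\varepsilon_0:=\min\{1,\sqrt{\eta/\gamma}\}$. Take $\varphi_k$ from Lemma 4.5 with $\varepsilon=\varepsilon_k$, and use $\psi_k=\varphi_k/\varepsilon_k$ in (4.4). Define
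$$u^{(k)}(t)=\Big(\varepsilon_kV\big((t-1)/r_k^2\big),\ 1,\ \eta r_k^2/k_3\Big).$$

**Proposition 4.6.** *If $(r_k)$ decreases fast enough, then every $u^{(k)}$ is feasible and $j(u^{(k)})<j(\bar u)$.*

*Proof.* Fix $k$ and write $r=r_k$ and $u^{(k)}=(v,1,h)$. Constants and Landau symbols refer to $r\to0$. They may depend on $r_1,\dots,r_{k-1}$ and on $\varepsilon_i,\varphi_i$ for $i\le k$, but they are uniform over all later scales that satisfy (4.5). Clearly $u^{(k)}\in U_{\rm ad}$ for small $r$.

*A. The linear response.* Let $\zeta\in C_c^\infty(\Omega)$ be radial, with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Put
$$z_*(t,x)=\zeta(x)\,r^\beta Z\big((t-1)/r^2,x/r\big).$$
Then $\|z_*\|_{\mathcal H}\le Cr^{\beta-\alpha}$ and $(\partial_t-\Delta)z_*=vb^{(k)}+g$. The cutoff error $g$ is balanced, and its $C^1$-norm is smaller than any power of $r$. It follows that
$$\mathcal G(vb_1)=z_*+z_\flat+\mathcal T((a-1)z_*),\qquad z_\flat:=\sum_{i\ne k}T_iv-\mathcal Gg.$$
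The function $z_\flat$ is balanced, and $\|z_\flat\|_{\mathcal H}\le Cr^{2-\alpha}$ by Lemma 4.2.2. For $i<k$ this uses $\|\int_0^tv\|_{C^{\alpha/2}}\le Cr^{2-\alpha}$. For $i>k$ it uses $T_iv=-\mathcal T(v\Psi_i)$, $\|v\|_{C^{\alpha/2}}\le Cr^{-\alpha}$ and (4.5).

*B. The nonlinear response.* For small $r$,
$$F_r:=(a-1)z_*+N(z_*)=(z_*-c|x|^\beta)^\ell+c|x|^2.$$
The rescaled functions $r^{-2}F_r(1+r^2\tau,rX)$ are bounded in $C^{\alpha/2,\alpha}$ and equal $F$ for $|X|\le1/(2r)$. Thus $\|F_r\|_{\mathcal H}\le Cr^{2-\alpha}$. With $\delta=z_*+w$, equation (2.2) becomes
$$w=w_0+\mathcal T\big(N(z_*+w)-N(z_*)\big),\qquad w_0:=z_\flat+hw_3+\mathcal TF_r,$$
where $\|w_0\|_{\mathcal H}\le C'r^{2-\alpha}$. For $|\delta|\le1$, $N(\delta)$ is a polynomial in $\delta$ with coefficients in $C^\alpha$ and without constant or linear term. The right-hand side is therefore a contraction of the ball of radius $2C'r^{2-\alpha}$ in $\mathcal H$, with constant $O(r^{\beta-\alpha})$. By Lemma 4.2.1, its fixed point gives the true increment $\delta=S(u^{(k)})-\bar y$. Hence
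$$\|w\|_{\mathcal H}\le Cr^{2-\alpha},\qquad\|w-w_0\|_{\mathcal H}\le Cr^{2+\beta-2\alpha}=o(r^2). \tag{4.8}$$

*C. The limit on the axis.* The functions $r^{-2}(\mathcal TF_r)(1+r^2\tau,rX)$ have bounded Hölder seminorms and vanish for $\tau\le-1/6$. So they are uniformly bounded. Since $a(rX)\to1$, every locally uniform limit $U$ is a bounded solution of $\partial_\tau U-\Delta U=\Delta F$ that vanishes for $\tau\le-1/6$. This solution is unique. It is the Laplacian of the heat potential of $F$, so $U(\tau,0)=E(\tau)$. By the Arzelà–Ascoli theorem and Lemma 4.5,
$$(\mathcal TF_r)(t,0)\le1-t-2\eta r^2+o(r^2) \tag{4.9}$$
uniformly for $t\ge1-r^2$. For $t<1-r^2$ the left-hand side vanishes, and (4.9) holds because $2\eta\le1$.

*D. Feasibility.* We have $z_\flat(t,0)=0$ and $hw_3(t,0)\le\eta r^2$. Thus (4.8) and (4.9) give $w(t,0)\le1-t-\eta r^2+o(r^2)$. By Young's inequality and $\beta=3\alpha$,
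$$w(t,x)-w(t,0)\le Cr^{2-\alpha}|x|^\alpha\le\tfrac12|x|^\beta+Cr^{3-\beta/2}.$$
Lemma 4.5 also gives $z_*\le\frac12|x|^\beta$. Altogether, $\delta\le y_b-\bar y-\eta r^2+o(r^2)$ on $\overline Q$.

*E. The cost.* The balanced functions $z_*$ and $z_\flat$ are orthogonal to $\bar y-y_d$. By (4.3), $h\int_Q(\bar y-y_d)w_3=-hk_3=-\eta r^2$. The function $\mathcal TF_r$ is $O(r^2)$ and vanishes for $t\le1-r^2$. Finally, $\|\delta\|_{L^2(Q)}^2+h^2=o(r^2)$ and $\|v\|_2^2\le\varepsilon_k^2r^2/6$. Therefore
$$j(u^{(k)})-j(\bar u)\le\Big(-\eta+\frac{\gamma\varepsilon_k^2}{12}+o(1)\Big)r^2,$$
which is negative for small $r$. $\square$

### 4.5. The counterexamples

**Theorem 4.7.** *Let $d\in\{2,3\}$, $\ell\ge3$ odd, $\beta=2/\ell$ and $c\in\{0,1\}$. There are instances of* (OCP) *that satisfy Assumptions 2.1 and 4.1, in which $(\bar u,\bar\lambda)$ is a KKT-point, the linearized Slater condition holds, and*
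$$\|v\|_2^2\le\mathcal L''(\bar u)v^2\le C\|v\|_2^2\qquad\forall v\in L^s(I,\mathbb R^3).$$
*In addition, either one of the following can be arranged.*

1. *$|b_1|\le C|x|^{\beta-2}$, and $\bar u$ is not an $L^2$-local minimizer.*
2. *$|b_1|\le\omega(|x|)|x|^{\beta-2}$ for a prescribed positive function $\omega$ with $\omega(r)\to\infty$ as $r\to0$, and $\bar u$ is not an $L^\infty$-local minimizer.*

*Proof.* Combine Lemmas 4.3 and 4.4 with Proposition 4.6. Note that $\gamma$ was fixed independently of $(\psi_k)$ and $(r_k)$.

For part 1, take $\varepsilon_k=\varepsilon_0$ and the same $\varphi_k$ for all $k$. The $b^{(k)}$ have disjoint supports, which gives the bound on $b_1$, and $u^{(k)}\to\bar u$ in $L^2$.

For part 2, we may assume $\omega(r)\le\log(e/r)$. Take $\varepsilon_k=\varepsilon_0/k$, and $r_k$ so small that $9\|\Delta\psi_k\|_{L^\infty}\le\omega$ on $(0,3r_k)$. This gives the bound on $b_1$, and now $u^{(k)}\to\bar u$ in $L^\infty$. $\square$

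**Corollary 4.8.** *Let $d\in\{2,3\}$. On the unit ball, with smooth $\xi$, $\mu=\mathrm{Id}$ and $y_b=2-t$, each of the following occurs at a KKT-point that satisfies the linearized Slater condition and has an $L^2$-coercive Hessian on the whole control space.*

1. *All actuators lie in $L^{3d/4,\infty}$, and $\bar u$ is a strict $L^\infty$-local minimizer but not an $L^2$-local minimizer.*
2. *All actuators lie in $L^q$ for every $q<3d/4$, and $\bar u$ is not an $L^\infty$-local minimizer.*

*Proof.* Take $\ell=3$, $c=1$ and $\omega(r)=\log(e/r)$, and note that $|x|^{-4/3}\in L^{3d/4,\infty}$. In part 1, $L^\infty$-local optimality follows from Theorem 3.4.1. $\square$

**Corollary 4.9.** *For every odd $\ell\ge3$ there are an instance of* (OCP) *satisfying Assumption 2.1 and a feasible $\bar u$ with the following properties. The control $\bar u$ is not an $L^\infty$-local minimizer. It is the unique global minimizer of the problem obtained by replacing $\xi$ with $1$. The solution map $S_{\rm lin}$ of that problem satisfies*
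$$\|S(u)-S_{\rm lin}(u)\|_{C(\overline Q)}=O(\|u-\bar u\|_s^\ell)\qquad\text{as }u\to\bar u\text{ in }L^s.$$

*Proof.* Use Theorem 4.7.2 with $c=0$. Then $\bar y=0$, $a=1$, and (2.2) reads $S(u)=S_{\rm lin}(u)+\mathcal T(S(u)^\ell)$ near $\bar u$. The estimate follows from Lemma 3.1 and Proposition 2.2. In particular, $(\bar u,\bar\lambda)$ is a KKT-point of the linear-quadratic problem, which is strictly convex. $\square$

Thus no test based on the Taylor polynomials of $S$ and $j$ of degree less than $\ell$ can distinguish these two problems at $\bar u$.

## 5. Failure of the critical cone condition

We turn to the condition of [**11**, Theorem 5.12]. We produce negative curvature along short pulses, despite the Tikhonov term. A control bound then excludes these pulses from the critical cone. Its multiplier is positive but degenerates at the final time, a device in the spirit of Dunn's example [**9**].

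### 5.1. The data

**Assumption 5.1.** Let $d\in\{2,3\}$, $T=1$, $\mu=\mathrm{Id}$, $y_0=0$, $y_a=-\infty$ and $y_b=|x|^2+1-t$. The function $\xi$ is smooth, lies between two positive constants, and equals $1-2y$ for $|y|\le1/4$. Let $U_{\rm ad}=\{0\le u_1\le1,\ |u_2|\le1\}$ and $\bar u=0$, and let $\bar\lambda$ be the Dirac measure at $(1,0)$. We consider two cases.

- **(D)** $\Omega$ is the unit ball and $\Gamma_N=\emptyset$. The actuator $b_2\in C_c^\infty(\Omega\setminus\overline B_{1/2})$ is radial, nonnegative and nonzero.
- **(N)** $\Omega=(0,1)^d$ and $\Gamma_N=\partial\Omega$. The actuator $b_2$ is the surface measure on the faces $\{x_i=1\}$.

Here $a=1$ and $S''(0)v^2=-2\mathcal T(z_v^2)$. In case (N) we extend functions evenly to $(-1,1)^d$. A Neumann datum $f$ on a face $\{x_i=0\}$ then becomes the source $2f\,dS$ on that hyperplane.

Let $P$ be the heat kernel of $\Omega$ with pole $0$. It satisfies $|\Delta P(1-t)|\le C\rho^{-d-2}$. Near $x=0$, the difference $P-\Phi$ in case (D), and $P-2^d\Phi$ in case (N), is smooth up to $\sigma=0$. For the cube, both facts follow from the method of images. Formula (4.2) remains valid. So does (4.3), whenever $y_d=\partial_t\hat p+\Delta\hat p$ with a smooth $\hat p$ that satisfies the boundary condition and $\hat p(1)=0$.

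A function or measure is called *alternating* if it changes sign under the quarter turn of the $(x_1,x_2)$-plane. This rotation does not have the eigenvalue $-1$, so smooth alternating functions are $O(|x|^2)$. In this section $\mathcal Y=L^2(Q,\rho^{-d-2}dx\,dt)$. As in Lemma 4.2.3, an alternating function $z$ that solves the homogeneous heat equation on $\{\rho<R\}$ satisfies
$$\|z\|_{\mathcal Y}\le CR^{-1-d/2}\|z\|_{L^2(Q)}. \tag{5.1}$$

### 5.2. Directions of negative curvature

Define an alternating measure $\nu$ and a polynomial $\Theta$ with $\Theta\nu\ge0$ by
$$\text{(D)}\quad\nu=X_1X_2\,dX,\ \ \Theta=X_1X_2;\qquad\text{(N)}\quad\nu=dS|_{\{X_2=0\}}-dS|_{\{X_1=0\}},\ \ \Theta=X_1^2-X_2^2.$$
Fix a nonzero $\chi\in C_c^\infty((2,3))$, and put $g_n(X)=\cos(n|X|)\chi(|X|)$ and $b^\circ=g_n\nu$. With $V$ as in Section 4.4, let $Z$ be the heat potential of $Vb^\circ$. It is bounded and alternating, has Gaussian decay, and is smooth for $|X|<2$.

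**Lemma 5.2.** *For large $n$, $\ \Lambda:=\int_{-1}^0\int_{\mathbb R^d}\Delta\Phi(-\tau,X)Z^2\,dX\,d\tau>0$.*

*Proof.* For $|X|\le1$, the heat kernel in the formula for $Z$ is smooth on the support of $b^\circ$. Three integrations by parts in the radial variable give $|D_X^2Z|\le Cn^{-3}$ there. Hence $|Z|\le Cn^{-3}|X|^2$, and this region contributes $O(n^{-6})$ to $\Lambda$.

For $|X|\ge1$ the integrand is nonnegative by (4.7). On $\mathcal K=\operatorname{supp}V\times\{2\le|X|\le3\}$, the factor $\Delta\Phi(-\tau,X)$ has a positive lower bound. Testing the equation for $Z$ with $Vg_n\Theta$ gives, for large $n$,
$$\kappa\le\int V^2\,d\tau\int g_n^2\Theta\,d\nu\le Cn^2\|Z\|_{L^2(\mathcal K)}.$$
Thus $\Lambda\ge\kappa n^{-4}-Cn^{-6}$. $\square$

Fix such an $n$. For $M>0$, $r_0=1/2$ and $3r_k<r_{k-1}$, put
$$b_1=\sum_{k\ge1}b^{(k)},\qquad b^{(k)}=Mr_k^{-1}b^\circ(\cdot/r_k),$$
with dilation in the sense of distributions. In case (D) we have $|b_1|\le C/|x|$. In case (N), $b_1$ corresponds to the bounded Neumann datum $\pm\frac M2\sum_kg_n(x/r_k)$ on the faces $\{x_2=0\}$ and $\{x_1=0\}$. Assumption 2.1 holds in both cases, cf. [**11**, Example 2.3]. Let
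$$v_k(t)=V\big((t-1)/r_k^2\big),\qquad z_k=\mathcal G(v_kb_1).$$

**Lemma 5.3.** *If $(r_k)$ decreases fast enough, there are constants $C_k$ such that*
$$|z_k|\le C_ky_b,\qquad\|z_k\|_{L^2(Q)}^2\le r_k^3,\qquad\mathcal T(z_k^2)(1,0)\ge\tfrac12M^2\Lambda r_k^2.$$

*Proof.* The function $z_k$ is continuous and alternating. As $v_k$ vanishes near $t=1$, it is smooth near $(1,0)$ and hence $O(|x|^2)$ there. Elsewhere $y_b$ has a positive lower bound. This proves the first claim.

The norm of $b^{(i)}$ in $W_D^{-1,2}$ tends to zero with $r_i$, because its norm in $L^{3/2}$, or that of its datum in $L^2(\partial\Omega)$, does. We may thus require $\|b^{(i)}\|_{W_D^{-1,2}}\le2^{-i}r_{i-1}^5$. Write $r=r_k$, with the conventions of Proposition 4.6 for constants. The source acts only for $t\ge1-r^2$, so the energy estimate gives $\|z_k\|_{L^2(Q)}\le Cr^2$. This proves the second claim.

With the cutoff $\zeta$ from Proposition 4.6, put $z_*=\zeta MrZ((t-1)/r^2,x/r)$, and let $g$ be the cutoff error. Then
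$$z_k-z_*=\mathcal G\Big(v_k\sum_{i<k}b^{(i)}-g\Big)+\mathcal G\Big(v_k\sum_{i>k}b^{(i)}\Big).$$
The first term is $O(r^2)$ in $L^2(Q)$, and its source vanishes on $\{\rho<r_{k-1}\}$. The second term is $O(r^5)$ in $L^2(Q)$, and its source vanishes on $\{\rho<\kappa r\}$, since $V=0$ near $0$. By (5.1), $\|z_k-z_*\|_{\mathcal Y}\le Cr^2$. Scaling gives $\|z_*\|_{\mathcal Y}\le Cr$. Now (4.2) and dominated convergence yield
$$\mathcal T(z_k^2)(1,0)=\int_Q\Delta P(1-t)z_*^2+O(r^3)=(M^2\Lambda+o(1))r^2.$$
In case (N), the factor $2^d$ in $P$ compensates for integrating over one orthant. $\square$

### 5.3. The counterexample

**Theorem 5.4.** *In both cases of Assumption 5.1 there are $\gamma>0$, $y_d\in C^\infty(\overline Q)$ and an actuator $b_1$ with the following properties.*

1. *In case (D), $|b_1|\le C/|x|$, so $b_1\in L^q$ for all $q<d$. In case (N), $b_1$ is given by a Neumann datum in $L^\infty(\partial\Omega)$.*
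2. *$(0,\bar\lambda)$ is a KKT-point, the linearized Slater condition holds, and $\mathcal L'(0)$ extends continuously to $L^2$.*
3. *The $v\in L^2(I,\mathbb R^2)$ that satisfy (2.4) and $\mathcal L'(0)v=0$ form a subspace to which $\mathcal L''(0)$ extends as a bounded coercive form. In particular, the Hessian is positive on all nonzero critical directions.*
4. *There are feasible controls $u^{(k)}\to0$ in $C^\infty([0,1],\mathbb R^2)$ with $j(u^{(k)})<j(0)$.*

*Proof. A. First-order conditions.* Choose smooth functions $\chi_1,\chi_2$ that satisfy the boundary condition and are biorthogonal to $b_1,b_2$. For $\chi_1$ take a multiple of $g_n(\cdot/r_1)\Theta$. For $\chi_2$ take a multiple of $b_2$ in case (D) and a constant in case (N).

By symmetry $\langle b_1,P\rangle=0$. The function $K_2(t)=\langle b_2,P(1-t)\rangle$ is smooth, $K_2(1)=0$, and $k_2:=\int_IK_2>0$. Let $\omega\in C^\infty[0,1]$ satisfy
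$$\omega>0\text{ on }[0,1),\qquad\omega(1)=0,\qquad\|\omega\chi_1\|_{C^2(\overline Q)}\le1. \tag{5.2}$$
We specify $\omega$ at the end. Put $\hat p=\omega\chi_1-K_2\chi_2$ and $y_d=\partial_t\hat p+\Delta\hat p$. For a direction $v=(v',v'')$, (4.2) and (4.3) give
$$j'(0)v=\int_I(\omega v'-K_2v'')\,dt,\qquad\mathcal L'(0)v=\int_I\omega v'\,dt.$$
So $(0,\bar\lambda)$ is a KKT-point. The control $(0,-1)$ is a Slater point, since $\mathcal Gb_2\ge0$ and $(\mathcal Gb_2)(1,0)=k_2$.

*B. The Hessian.* The set in part 3 is $\{v'=0\}$. For bounded $v$ in this set, $z=z_v$ solves the homogeneous heat equation on $I\times B_{1/2}$ with zero initial value. Therefore
$$\sup_t\|z(t)\|_{C^2(B_{1/4})}\le C\|z\|_{L^2(Q)}\le C\|v\|_2.$$
With a radial cutoff $\zeta_1\in C_c^\infty(B_{1/4})$ that equals one near $0$, we have
$$\int_\Omega\Delta P\,z^2=\int_\Omega P\,\Delta(\zeta_1z^2)+\int_\Omega\Delta P\,(1-\zeta_1)z^2.$$
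Together with (2.3), (4.2) and (4.3), this gives $|\mathcal L''(0)v^2-\gamma\|v\|_2^2|\le C_3\|v\|_2^2$. The constant $C_3$ does not depend on $M$, $(r_k)$ or $\omega$. We fix $\gamma=C_3+1$, which proves part 3. We then fix $M$ by $M^2\Lambda=2\gamma$, and take $(r_k)$ as in Lemma 5.3.

*C. Descent.* Let $h_k=\gamma r_k^2/(2k_2)$ and $u_\theta=(\theta v_k,\theta^2h_k)$. By Proposition 2.2, as $\theta\downarrow0$ with $k$ fixed,
$$S(u_\theta)=\theta z_k+\theta^2\big(h_k\mathcal Gb_2-\mathcal T(z_k^2)+o(1)\big)\quad\text{in }C(\overline Q).$$
By Lemma 5.3, the first term is at most $y_b/2$ for small $\theta$. At $(1,0)$ the bracket is at most $-\gamma r_k^2/2+o(1)$. So the second term is negative on a fixed neighbourhood of $(1,0)$, and it is at most $y_b/2$ elsewhere for small $\theta$. Hence $u_\theta$ is feasible. Furthermore,
$$j(u_\theta)-j(0)=\theta\int_I\omega v_k+\theta^2\Big(-h_kk_2+\tfrac\gamma2\|v_k\|_2^2+\int_Q\big(\tfrac12-\Delta\hat p\big)z_k^2+o(1)\Big).$$
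The bracket is at most $-\gamma r_k^2/2+\gamma r_k^2/12+Cr_k^3+o(1)$. This bound is uniform over all $\omega$ with (5.2), because $S$ does not depend on $\omega$, and $y_d$ and $\Delta\hat p$ are uniformly bounded. We take the $r_k$ so small that $Cr_k\le\gamma/12$. Then we can choose $\theta_k>0$, independently of $\omega$, such that $u^{(k)}:=u_{\theta_k}$ is feasible, $\|u^{(k)}\|_{C^k}\le1/k$, and
$$j(u^{(k)})-j(0)\le\theta_k\int_I\omega v_k-\tfrac14\gamma\theta_k^2r_k^2.$$
The supports of the $v_k$ are compact subsets of $[0,1)$ that accumulate only at $1$. Hence there is $\omega$ with (5.2) and $\omega\le\gamma\theta_k$ on $\operatorname{supp}v_k$ for all $k$. Since $\int_Iv_k\le r_k^2/6$, part 4 follows. $\square$

In case (D), every hypothesis of [**11**, Theorem 5.12] holds except for the integrability of $b_1$. Theorem 3.4.2 does cover these actuators, so its extended cone cannot be replaced by the critical cone.

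## 6. Remaining cases

In the scale of Lebesgue spaces, Theorem 3.4 and Corollary 4.8 settle the question for coercivity conditions, including the endpoint $q=3d/4$. For the critical cone condition, [**11**] covers $q>d$ in the smooth setting, and Theorem 5.4 excludes $L^{d,\infty}$. The space $L^d$ itself is not decided here.

All our examples use a sign-changing actuator with infinitely many scales and a single contact point at the final time. In case (N) that point is a vertex of the cube. The examples therefore make no assertion about nonnegative actuators, or about controls that vary freely in space and time.
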